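\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf w}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Spherical Reformulation of the\\ Stackelberg Prediction Game with Least Squares Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stackelberg prediction game with least squares loss (SPG-LS) models linear regression on data that a self-interested provider can alter. Wang, Huang, Jiang, Li and Wang proved that, whenever this game has an optimal solution, one can be recovered from a spherically constrained least squares (SCLS) problem. In this paper, we give a simpler proof of their theorem. We use coordinates along the lines through a pole of the sphere, in which the spherical constraint becomes a linear equation in one scalar. Solving this equation shows that the SPG-LS is the SCLS with the pole deleted. The theorem follows because deleting a non-isolated point does not change the infimum of a continuous function. The proof uses no compactness and no argument by contradiction. It also shows that the two optimal values agree without any assumption.
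\end{abstract}

\section{Introduction}
A prediction rule is often applied to data reported by people who have a stake in the outcome. A seller who knows how prices are predicted, for example, has a reason to adjust the description of the goods. The Stackelberg prediction game of \citet{bruckner2011} models this situation: a learner announces a predictor, and a data provider answers by altering the data at some cost. The learner has to anticipate the answer, and so faces a bi-level optimization problem.

\citet{bishop2020} studied the case in which both losses and the manipulation cost are quadratic, now called the SPG-LS. They reduced it to a quadratic fractional program (QFP), which they solved by a sequence of semidefinite programs. \citet{wang2021} replaced this sequence by one semidefinite program, and then by one second order cone program. Later, \citet{wang2022} found a change of variables that turns the QFP into a spherically constrained least squares (SCLS) problem, to which fast trust region solvers apply. Their reformulation underlies the error analysis of \citet{li2024} and the splitting algorithm of \citet{wei2026}.

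The reformulation is justified by Theorem~3.4 of \citet{wang2022}, the main theorem of that paper. The only proof known to us is the original one. It starts with two lemmas, which check feasibility and objective values for a forward map and for a backward map. It then obtains a minimizer on the sphere from the Weierstrass theorem. The backward map is undefined at one pole, so an argument by contradiction, based on the limit of the fractional objective along an unbounded path, shows that this pole is not the only minimizer. Finally, the two lemmas give two opposite inequalities between the optimal values.

In this paper, we replace these steps by one substitution and one appeal to continuity. The reformulation and the recovery formula are due to \citet{wang2022}, and our tools are classical. Intersecting a sphere with the lines through a pole is stereographic projection, and using the reciprocal of a denominator as a variable goes back to \citet{charnes1962}. The proof is short because here the two devices coincide: the parameter at which a line meets the sphere again is the reciprocal of the denominator in the QFP.

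Our contributions are the following:
\begin{itemize}
\item We prove the full theorem from a single short lemma. The lemma obtains the change of variables, its invertibility and the equality of the objectives by solving one linear equation.
\item The same proof matches all optimal solutions of the two problems, apart from the pole. It also gives equality of the optimal values when the SPG-LS has no optimal solution.
\end{itemize}

\section{Preliminaries}
In this section, we state the problems in the notation of \citet{wang2022}. Fix integers $m,n\ge1$, a data matrix $X\in\R^{m\times n}$, true labels $\y\in\R^m$, labels $\z\in\R^m$ desired by the provider, and a weight $\gamma>0$. The SPG-LS is
\begin{equation}\label{pb:spg}
\inf_{\w\in\R^n}\ \|X^*\w-\y\|^2
\quad\text{s.t.}\quad
X^*=\argmin_{\hat X}\ \|\hat X\w-\z\|^2+\gamma\|\hat X-X\|_F^2 .
\end{equation}

\subsection{QFP Reformulation}
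The provider's objective is strongly convex, and its minimizer satisfies $(X^*\w-\z)\w^T+\gamma(X^*-X)=0$. Multiplying on the right by $\w/\gamma$ gives $(1+\alpha)X^*\w=\alpha\z+X\w$, where $\alpha=\w^T\w/\gamma$. Hence \eqref{pb:spg} is the fractional program of \citet{bishop2020},
\begin{equation}\label{pb:qfp}
\inf_{\w,\,\alpha}\ v(\w,\alpha)\triangleq\left\|\frac{\alpha\z+X\w}{1+\alpha}-\y\right\|^2
\quad\text{s.t.}\quad \w^T\w=\gamma\alpha .
\end{equation}
Note that \eqref{pb:qfp} has exactly one feasible pair $(\w,\alpha)$ for each $\w\in\R^n$.

\subsection{SCLS Reformulation}
The SCLS problem of \citet{wang2022} is
\begin{equation}\label{pb:scls}
\min_{\tilde\w,\,\tilde\alpha}\ \tilde v(\tilde\w,\tilde\alpha)\triangleq
\left\|\frac{\tilde\alpha}{2}\z+\frac{\sqrt\gamma}{2}X\tilde\w-\Bigl(\y-\frac{\z}{2}\Bigr)\right\|^2
\quad\text{s.t.}\quad \tilde\w^T\tilde\w+\tilde\alpha^2=1,
\end{equation}
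and their recovery formula is
\begin{equation}\label{eq:rec}
\w=\frac{\sqrt\gamma}{1-\tilde\alpha}\,\tilde\w,
\qquad
\alpha=\frac{1+\tilde\alpha}{1-\tilde\alpha}.
\end{equation}
We write $\cS\subset\R^{n+1}$ for the unit sphere. The pole $\e=(\mathbf 0,1)$ is the only point of $\cS$ with $\tilde\alpha=1$, so \eqref{eq:rec} is defined on $\cS\setminus\{\e\}$. We denote the infima of \eqref{pb:qfp} and \eqref{pb:scls} by $v^*$ and $\tilde v^*$.

\section{Main Results}
In this section, we prove the theorem of \citet{wang2022}. Its hypothesis is the following, which we need only for the last assertion of Theorem~\ref{thm:main}.

\begin{assumption}\label{asmp}
Problem \eqref{pb:qfp} has an optimal solution.
\end{assumption}

We first show that the QFP is the SCLS with the pole deleted.

\begin{lemma}\label{lem}
Formula \eqref{eq:rec} is a bijection from $\cS\setminus\{\e\}$ onto the feasible set of \eqref{pb:qfp}, and corresponding points satisfy $\tilde v(\tilde\w,\tilde\alpha)=v(\w,\alpha)$.
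\end{lemma}

\begin{proof}
The points of $\R^{n+1}$ with $\tilde\alpha\ne1$ are parametrized, each exactly once, by
\[
(\tilde\w,\tilde\alpha)=\bigl(2t\w/\sqrt\gamma,\ 1-2t\bigr),\qquad \w\in\R^n,\quad t\ne0 .
\]
In these coordinates, with $\alpha=\w^T\w/\gamma$, we have
\[
\tilde\w^T\tilde\w+\tilde\alpha^2-1=4t\bigl((1+\alpha)t-1\bigr),
\qquad
\tilde v(\tilde\w,\tilde\alpha)=\|(1-t)\z+tX\w-\y\|^2 .
\]
By the first identity, each $\w$ gives exactly one point of $\cS\setminus\{\e\}$, namely the one with $t=1/(1+\alpha)$. At this point, the second identity reads $\tilde v(\tilde\w,\tilde\alpha)=v(\w,\alpha)$. Since $2t=1-\tilde\alpha$, the relations $\w=\sqrt\gamma\,\tilde\w/(2t)$ and $\alpha=1/t-1$ are \eqref{eq:rec}.
\end{proof}

We can now prove the main theorem. Its last sentence is Theorem~3.4 of \citet{wang2022}.

\begin{theorem}\label{thm:main}
We have $v^*=\tilde v^*$, and \eqref{eq:rec} maps the optimal solutions of \eqref{pb:scls} with $\tilde\alpha\neq1$ bijectively onto the optimal solutions of \eqref{pb:qfp}. In particular, under Assumption~\ref{asmp}, problem \eqref{pb:scls} has an optimal solution $(\tilde\w,\tilde\alpha)$ with $\tilde\alpha\ne1$, and for every such solution the pair $(\w,\alpha)$ in \eqref{eq:rec} is optimal for \eqref{pb:qfp}, with
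\[
v^*=v(\w,\alpha)=\tilde v(\tilde\w,\tilde\alpha)=\tilde v^* .
\]
\end{theorem}

\begin{proof}
The function $\tilde v$ is continuous, and $\cS\setminus\{\e\}$ is dense in $\cS$ because $n\ge1$. Together with Lemma~\ref{lem}, this gives
\[
v^*=\inf_{\cS\setminus\{\e\}}\tilde v=\inf_{\cS}\tilde v=\tilde v^* .
\]
The bijection of Lemma~\ref{lem} preserves objective values, so it matches the points at which this common value is attained.
\end{proof}

We remark on why the other steps of the original proof are not needed. That proof starts from a minimizer supplied by compactness, which might be the pole. Here the optimal values are compared first, and a minimizer on the sphere is then supplied by Assumption~\ref{asmp} and Lemma~\ref{lem}, so it is never the pole. The original limit of the fractional objective is replaced by the density of the punctured sphere, a fact that does not involve the data. Since compactness is not used, the proof is unchanged if $\R^n$ is replaced by a nonzero real Hilbert space and $X$ by a bounded linear map into $\R^m$.

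We also remark that the pole can be optimal. Let $m=n=1$ and $\gamma=y=z=1$, so that $\tilde v=(X\tilde w+\tilde\alpha-1)^2/4$. If $X=0$, then $\e$ is the only minimizer on $\cS$, and Assumption~\ref{asmp} fails. If $X=1$, then the minimizers are $(1,0)$ and $\e$. Thus the restriction $\tilde\alpha\ne1$ is needed even when the assumption holds.

\section{Recovering Approximate Solutions}
This section is a supplement and plays no part in the proof above. An SCLS solver returns an $\epsilon$ optimal solution, that is, a feasible point whose value exceeds the infimum by at most $\epsilon>0$. \citet{wang2022} transfer such a point to the SPG-LS by \eqref{eq:rec}. We record that this transfer does not need Assumption~\ref{asmp}, and we treat the case in which the solver returns the pole.

\begin{prop}
Let $(\tilde\w,\tilde\alpha)$ be $\epsilon$ optimal for \eqref{pb:scls}. If $\tilde\alpha\ne1$, then the pair in \eqref{eq:rec} is $\epsilon$ optimal for \eqref{pb:qfp}. If $\tilde\alpha=1$, let $\bu\in\R^n$ be a unit vector and set $\alpha=(\|\y\|^2+\gamma\|X\bu\|^2)/\epsilon$. Then one of the two pairs $(\pm\sqrt{\gamma\alpha}\,\bu,\alpha)$ is $2\epsilon$ optimal for \eqref{pb:qfp}.
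\end{prop}

\begin{proof}
The first claim follows from Lemma~\ref{lem} and $v^*=\tilde v^*$. For the second, put $t=1/(1+\alpha)$. Both pairs are feasible, and the mean of their objective values is
\[
\|(1-t)(\z-\y)-t\y\|^2+t^2\alpha\gamma\|X\bu\|^2 .
\]
By convexity of $\|\cdot\|^2$ and $t\alpha\le1$, this mean is at most
\[
\|\z-\y\|^2+t\bigl(\|\y\|^2+\gamma\|X\bu\|^2\bigr)=\tilde v(\e)+t\alpha\epsilon\le\tilde v^*+2\epsilon=v^*+2\epsilon .\qedhere
\]
\end{proof}

If $\bu$ is a coordinate vector, then $X\bu$ is a column of $X$, and the recovery takes $\mathcal O(m+n)$ operations in either case.

\section{Conclusion}
We have shown by one substitution that the SPG-LS is the SCLS on a punctured sphere. The reformulation theorem of \citet{wang2022} then follows from continuity. The two optimal values always agree, and the game has an optimal solution exactly when the SCLS has one other than the pole.

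\end{document}
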